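\documentclass{article}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\operatorname{box}}
\newcommand{\val}{\operatorname{val}}

\begin{document}

\title{Nested $K$-anonymous Signaling Schemes:\\ A Square-Root Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Qin and Liu approximate the welfare and revenue of $K$-anonymous signaling, with known valuations, within constant factors. We show that such guarantees do not extend to several values of $K$ served by nested schemes. For every fixed number $L\ge2$ of privacy levels, weighted welfare and weighted revenue are NP-hard to approximate within $7/4$ and within any factor below $\sqrt{L/8}$, even when the separate optima of the levels can be chosen nested. The order of growth is tight: we give an $O(\sqrt L)$-approximation for both objectives that runs in polynomial time for fixed $L$. With $m$ categories and unrestricted $L$, quasi-polynomial time achieves ratio $O(\sqrt{\log m})$, and the exponent $1/2$ is optimal unless NP has quasi-polynomial algorithms.
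\end{abstract}

\section{Introduction}

An ad exchange can protect its users by telling bidders only that an impression lies in some group of at least $K$ categories. Chen, Qin and Liu \cite{cql} introduced this \emph{$K$-anonymous signaling} problem. For known valuations they obtained approximation ratios $2e/(e-1)$ for welfare and $6e/(e-1)$ for revenue. Building on \cite{dir}, they also showed that welfare is hard to approximate below $e/(e-1)$. All of this concerns one value of $K$.

An exchange may need several values, because some pages or jurisdictions call for more privacy than others. It cannot then design a scheme for each value separately. If a user is announced as `soccer or cooking' on one page and as `ball games' on another, a bidder who links the two visits learns the category. The natural remedy is to take all signals from one taxonomy, so that the partition for a smaller $K$ refines the partition for a larger $K$. Nested releases are used for the same reason in data publishing \cite{in}.

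We ask whether the guarantees of \cite{cql} can be extended to this setting. With $L$ privacy levels, serving only the most valuable level gives ratio $O(L)$. One might hope for a constant, since nesting costs only a constant factor in metric clustering \cite{dl,lin,ar}. We prove that the best ratio is $\Theta(\sqrt L)$ for fixed $L$, unless $P=NP$. The obstacle is computational: it is present on instances where nesting costs nothing. As far as we know, the nested signaling problem has not been studied, and the only lower bound available was the $e/(e-1)$ inherited from one level. Our lower bounds need $L\ge2$ and make no new claim about a single $K$.

Section 2 defines the problem. Section 3 proves the $\sqrt{L/8}$ lower bound for welfare, gives the matching algorithm, and then treats two levels and unboundedly many levels. Section 4 carries all of these results over to revenue. Section 5 lists open questions.

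\section{Problem Formulation}

We use the pure signaling model of \cite{emek,ms} in the form given in \cite{cql}. There are $m$ categories, also called items, and $n\ge2$ bidders. Category $j$ has probability $p_j$, and bidder $i$ has a known value $v_{ij}\ge0$ for it. Write $V_{ij}=v_{ij}p_j$ and $V_i(X)=\sum_{j\in X}V_{ij}$. A signaling scheme is a partition $P$ of the items into bundles. The auctioneer announces the bundle containing the realized category and runs a second price auction. The expected welfare and revenue are
\[
W(P)=\sum_{X\in P}\max_i V_i(X),\qquad R(P)=\sum_{X\in P}\operatorname*{max2}_i V_i(X),
\]
where $\operatorname{max2}$ is the second largest entry. A bidder maximizing $V_i(X)$ is the \emph{winner} of $X$, with ties broken in a fixed way. Refining a partition never decreases $W$. The partition is \emph{$K$-anonymous} if every bundle has at least $K$ items.

Our input also contains integer requirements $m\ge K_1\ge\dots\ge K_L\ge1$ and weights $\lambda_1,\dots,\lambda_L\ge0$. Up to scaling, $\lambda_\ell$ is the share of traffic sold at level $\ell$. A \emph{nested scheme} is a sequence $(P_1,\dots,P_L)$ in which $P_\ell$ is $K_\ell$-anonymous and $P_{\ell+1}$ refines $P_\ell$. Its welfare is $\sum_\ell\lambda_\ell W(P_\ell)$ and its revenue is $\sum_\ell\lambda_\ell R(P_\ell)$. The case $L=1$ is the problem of \cite{cql}.

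For welfare, nesting is exactly what resistance to linking requires. Suppose we ask only that the signals of levels $1,\dots,\ell$ together leave at least $K_\ell$ possible categories, for each $\ell$. Replacing $P_\ell$ by the common refinement of $P_1,\dots,P_\ell$ then gives a nested scheme of no smaller welfare.

An instance is \emph{aligned} for an objective if it has a nested scheme in which every $P_\ell$ is optimal among all $K_\ell$-anonymous partitions.

\section{Welfare Maximization}

We begin with the lower bound, continue with the algorithm, and end with the two extreme ranges of $L$.

\subsection{Hardness Results}

The starting point is label cover, in the regular form obtained by parallel repetition of 3SAT-5.

\begin{prop}[\cite{almss,raz,feige}]\label{lc}
Given a 3SAT formula of size $N$ and $0<\delta<1/2$, one can construct in time $N^{O(\log(1/\delta))}$ a biregular bipartite graph with sides $A,B$, label sets $\Sigma_A,\Sigma_B$, and a map $\pi_{uv}:\Sigma_A\to\Sigma_B$ for each edge $uv$, as follows. For some $r=O(\log(1/\delta))$, the vertices of $B$ have degree $D=5^r$, and $|\Sigma_A|=7^r$, $|\Sigma_B|=2^r$. If the formula is satisfiable, some labeling $\sigma$ has $\pi_{uv}(\sigma(u))=\sigma(v)$ on every edge. Otherwise every labeling satisfies this on at most a $\delta$ fraction of the edges.
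\end{prop}

\begin{thm}\label{hard}
Fix $L$ and $1\le c<\sqrt{L/8}$. Unless $P=NP$, welfare maximization with $L$ levels has no polynomial-time $c$-approximation, even on aligned instances with a uniform prior.
\end{thm}

The theorem has a consequence that does not mention weights. On aligned instances, it is NP-hard to find a nested scheme that is within $c$ of the one-level optimum at every level.

The idea of the proof is as follows. An item can earn its full value at $d$ levels only by surviving $d$ successive instances of a hard covering problem. As in a critical branching process, each instance wastes a quadratic amount on overlaps. With the signals of all $L$ levels available, at most about a $2L/d^2$ fraction of the items survive $d$ times. The average item therefore earns at $O(\sqrt L)$ levels.

Throughout, $\mu$ is the uniform probability measure on the set in question, and $\psi(t)=1-e^{-t}$. The function $\psi$ is increasing, concave and $1$-Lipschitz for $t\ge0$. We first need Feige's set system \cite{feige}, in a version with small pairwise intersections and controlled size.

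\begin{lemma}\label{base}
Given a 3SAT formula of size $N$ and $0<\eps\le1/100$, one can construct in time $(N/\eps)^{O(\log(1/\eps))}$ a set $U$, an integer $k\ge\eps^{-2}$ and a family $\mathcal S$ of subsets of $U$ such that:
\begin{enumerate}
\item[(a)] every member has measure $1/k$, and distinct members intersect in measure at most $\eps/k$;
\item[(b)] if the formula is satisfiable, some $k$ members partition $U$;
\item[(c)] otherwise, every $\mathcal F\subseteq\mathcal S$ covers measure at most $\psi(|\mathcal F|/k)+\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Proposition \ref{lc} with $\delta=\eps^4$. Identify $\Sigma_B$ with a subset of the field $\mathbb F_D$. For each $v\in B$, fix a bijection $\iota_v$ from its neighbors to $\mathbb F_D$. Let $Z$ be the set of polynomials over $\mathbb F_D$ of degree less than $g=\lceil8\ln(1/\delta)\rceil$. In $U_0=B\times Z$ define
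\[
S_{u,a}=\{(v,z): v\text{ is adjacent to }u,\ z(\pi_{uv}(a))=\iota_v(u)\}
\]
for $u\in A$ and $a\in\Sigma_A$. By biregularity each of these sets has measure $1/|A|$. If $\sigma$ satisfies every edge, the sets $S_{u,\sigma(u)}$ partition $U_0$, because $(v,z)$ lies in exactly the one with $\iota_v(u)=z(\sigma(v))$.

Suppose the formula is unsatisfiable. We claim that any $t|A|$ of the indexed sets $S_{u,a}$ cover measure at most $\psi(t)+\eps$. We may assume $t\le\ln(1/\delta)$, as otherwise $\psi(t)+\eps\ge1$. Let $\Lambda_u$ be the set of labels $a$ for which $S_{u,a}$ is chosen. Let $\rho_{vb}$ be the fraction of neighbors $u$ of $v$ with $b\in\pi_{uv}(\Lambda_u)$, and put
\[
\tau_v=\sum_b\rho_{vb},\qquad \rho_v=\max_b\rho_{vb}.
\]
Then $\mathbf E_v\tau_v\le t$. Label each $v$ by a maximizing $b$, and each $u$ by a random element of $\Lambda_u$ if there is one. At most a $t\sqrt\delta$ fraction of the edges have $|\Lambda_u|>1/\sqrt\delta$. So this labeling satisfies an expected fraction at least $(\mathbf E_v\rho_v-t\sqrt\delta)\sqrt\delta$ of the edges, and hence
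\[
\mathbf E_v\rho_v\le(t+1)\sqrt\delta .
\]

Fix $v$ and take $z$ at random. The event that $(v,z)$ is covered is a union of events indexed by $b$, where event $b$ depends only on $z(b)$ and has probability $\rho_{vb}$. These events are $g$-wise independent. We show that their union has probability at most $\psi(\tau_v)+\rho_v+\delta$.

This is immediate if $\tau_v>\ln(1/\delta)$ or $\rho_v=1$. Otherwise, by the Bonferroni inequalities, stopping inclusion--exclusion after $g-1$ terms causes an error of at most
\[
\tau_v^g/g!\le(e\tau_v/g)^g\le e^{-g}\le\delta/2.
\]
The same terms and error bound apply to fully independent events. The union therefore has probability at most $1-\theta+\delta$, where $\theta=\prod_b(1-\rho_{vb})$. From $1-\rho_{vb}\ge\exp(-\rho_{vb}/(1-\rho_v))$ and the weighted AM--GM inequality we get $e^{-\tau_v}\le\theta^{1-\rho_v}\le\theta+\rho_v$, as needed.

Averaging over $v$ and using concavity, the covered measure is at most
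\[
\psi(t)+(4\ln(1/\eps)+1)\eps^2+\eps^4\le\psi(t)+\eps .
\]
This proves the claim.

It remains to make the intersections small. Let $q$ be the least power of two with $q\ge\eps^{-2}$. Give the pairs $(u,a)$ distinct tags $\xi_{u,a}$ in a vector space over $\mathbb F_q$ of the least possible dimension, and let $Y$ be the set of affine functions from this space to $\mathbb F_q$. For random $y\in Y$, the values $y(\xi_{u,a})$ are uniform and pairwise independent. Put $U=U_0\times Y$ and $k=q|A|$, and let $\mathcal S$ consist of the sets
\[
S_{u,a}\times\{y:y(\xi_{u,a})=\gamma\},\qquad u\in A,\ a\in\Sigma_A,\ \gamma\in\mathbb F_q .
\]
Property (a) follows from pairwise independence. For (b), take all $\gamma$ for each pair $(u,\sigma(u))$. For (c), fix $y$. On $U_0\times\{y\}$, the family $\mathcal F$ induces some number $t_y|A|$ of indexed sets $S_{u,a}$, and $\mathbf E_yt_y=|\mathcal F|/k$. Apply the claim and concavity. The time bound holds because $|Z|=D^g=2^{O(\log^2(1/\eps))}$ and $|Y|\le q^2|A||\Sigma_A|$.
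\end{proof}

\begin{lemma}\label{union}
Suppose the formula is unsatisfiable, and let $h\ge1$. If each of $E_1,\dots,E_t\subseteq U^h$ has the form $S\times E'$ with $S\in\mathcal S$ and $E'\subseteq U^{h-1}$, then
\[
\mu(E_1\cup\dots\cup E_t)\le\psi\big(\mu(E_1)+\dots+\mu(E_t)\big)+\eps .
\]
\end{lemma}

\begin{proof}
Fix the last $h-1$ coordinates at random. Each section is empty or a member of $\mathcal S$, and the expected number of nonempty sections is $k\sum_r\mu(E_r)$. Apply Lemma \ref{base}(c) and concavity.
\end{proof}

\paragraph{The auction.}
Let $1/\eps\ge100$ be an integer. The items are the points of $U^L$, with the uniform prior. For each $\ell\le L$ and each sequence $(S_1,\dots,S_\ell)\in\mathcal S^\ell$ there is a bidder with that \emph{name}. She has value $\eps^{-\ell}$ for every item of her \emph{box}
\[
S_1\times\dots\times S_\ell\times U^{L-\ell},
\]
and value $0$ elsewhere. Thus her $V_i(X)$ is $\eps^{-\ell}$ times the measure of the part of $X$ in her box. The levels are
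\[
K_\ell=m/k^\ell,\qquad\lambda_\ell=\eps^\ell .
\]
The requirements are integers because $k$ divides $|U|$. The construction takes time $(N/\eps)^{O(L\log(1/\eps))}$.

Consider a bundle $X$ with at least $K_\ell$ items and a bidder $i$ whose name has length $h\ne\ell$. Then
\begin{equation}\label{wrong}
\lambda_\ell V_i(X)\le\eps\mu(X).
\end{equation}
For $h<\ell$ this is clear. For $h>\ell$, the left side is at most $\eps^{\ell-h}k^{-h}=k^{-\ell}(\eps k)^{\ell-h}\le\eps k^{-\ell}$, and $k^{-\ell}\le\mu(X)$.

\begin{lemma}\label{yes}
If the formula is satisfiable, the instance is aligned and its optimal welfare is $L$.
\end{lemma}

\begin{proof}
A name of length $\ell$ gives $\lambda_\ell V_i(X)\le\mu(X)$. Together with \eqref{wrong}, this shows that $\lambda_\ell W(P)\le1$ for every $K_\ell$-anonymous $P$. Let $\mathcal F\subseteq\mathcal S$ partition $U$, and let $P_\ell$ consist of the boxes with names in $\mathcal F^\ell$. This is a nested scheme with $\lambda_\ell W(P_\ell)=1$ for all $\ell$.
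\end{proof}

\begin{lemma}\label{no}
If the formula is unsatisfiable, every nested scheme has welfare at most $\sqrt{8L}+3\eps L^3$.
\end{lemma}

\begin{proof}
Fix a nested scheme. A \emph{node} of level $\ell$ is a bundle $X\in P_\ell$ whose winner has a name of length $\ell$. Equal bundles at different levels count as different nodes. A node inherits the name and the box of its winner, and its \emph{mass} is $\omega_X=\mu(\bx X)=k^{-\ell}$. Anonymity gives $|P_\ell|\le k^\ell$, so each level has total mass at most $1$.

For an item $x$, let $H(x)$ be the number of nodes $X$ with $x\in X\cap\bx X$. By \eqref{wrong}, the welfare is at most $\mathbf E H+\eps L$.

\emph{Step 1: a forest.}
Write $X\prec X'$ if $X$ has a smaller level than $X'$, the bundle $X$ contains $X'$, and the name of $X$ is a prefix of the name of $X'$. This is a strict partial order. Since the scheme is nested, the predecessors of any node form a chain, so the order defines a forest. Give its roots depth $1$, and let $D_d$ be the union of the boxes of the nodes of depth $d$.

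Suppose that $X$ has a smaller level than $X'$ and contains it, but $X\not\prec X'$. Their names differ in some common coordinate, so Lemma \ref{base}(a) gives
\[
\mu(\bx X\cap\bx X')\le\eps\omega_{X'}.
\]
Each $X'$ has fewer than $L$ such nodes $X$. All these intersections together therefore have measure at most $\eps L^2$.

For an item $x$ outside them, the nodes counted by $H(x)$ form a chain. The last has depth at least $H(x)$, and boxes shrink along the forest, so $x\in D_d$ for every $d\le H(x)$. As $H\le L$ everywhere,
\begin{equation}\label{depths}
\text{welfare}\le\sum_{d=1}^L\mu(D_d)+\eps L^3+\eps L .
\end{equation}

\emph{Step 2: deep boxes cover little.}
Fix a depth $d$ that occurs. For a node $X$ of depth at most $d$, let $E_X$ be the union of the boxes of the depth-$d$ nodes $X'\succeq X$. If $X$ is named $(S_1,\dots,S_\ell)$, then $E_X$ has the form $S_1\times\dots\times S_\ell\times E'$.

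If $X$ has depth less than $d$, then $E_X$ is the union of the sets $E_{X'}$ over its children. Each of these has the form $S_1\times\dots\times S_\ell\times S\times E''$ with $S\in\mathcal S$, even if the child lies several levels below $X$. Lemma \ref{union}, applied to the last $L-\ell$ coordinates, gives
\begin{equation}\label{rec}
\mu(E_X)\le\omega_X\,\psi\Big(\frac1{\omega_X}\sum_{X'\text{ child of }X}\mu(E_{X'})\Big)+\eps\omega_X .
\end{equation}
If $X$ has no children, this holds because $E_X$ is empty.

For $r\le d$, let $a_r$ and $\omega_r>0$ be the sums of $\mu(E_X)$ and of $\omega_X$ over the nodes of depth $r$. Then $a_d=\omega_d$, $\mu(D_d)\le a_1$ and $\sum_r\omega_r\le L$. Sum \eqref{rec} over depth $r<d$, and use concavity and the inequality $\psi(t)\le t/(1+t/2)$. We obtain
\[
a_r\le f_r(a_{r+1})+\eps\omega_r,\qquad\text{where } f_r(a)=\frac{a}{1+a/(2\omega_r)} .
\]
Define $b_d=\omega_d$ and $b_r=f_r(b_{r+1})$. Each $f_r$ is increasing and $1$-Lipschitz, so $a_1\le b_1+\eps L$. Moreover $1/b_r=1/b_{r+1}+1/(2\omega_r)$. By the Cauchy--Schwarz inequality,
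\[
\frac1{b_1}\ge\sum_{r=1}^d\frac1{2\omega_r}\ge\frac{d^2}{2L}.
\]
Hence $\mu(D_d)\le\min\{1,2L/d^2\}+\eps L$. Substituting in \eqref{depths}, the welfare is at most
\[
\int_0^\infty\min\{1,2L/x^2\}\,dx+3\eps L^3=\sqrt{8L}+3\eps L^3. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{hard}]
Choose a constant $\eps$ with $L/c>\sqrt{8L}+3\eps L^3$. The reduction then takes polynomial time. Run the supposed algorithm for its allotted time and evaluate its output. By Lemmas \ref{yes} and \ref{no}, it produces a nested scheme of welfare at least $L/c$ exactly when the formula is satisfiable.
\end{proof}

\begin{remark}
Composing covering gadgets along a tree, and analyzing them like a branching process, is the idea behind the hardness of group Steiner tree due to Halperin and Krauthgamer \cite{hk}. There the tree is part of the input. Here the scheme chooses its own tree, may skip levels, and is paid for partial chains. Step 1 and the bound $2L/d^2$ deal with these freedoms.
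\end{remark}

\subsection{$O(\sqrt L)$ Approximation Algorithm}

\begin{thm}\label{alg}
Let $L'=\min\{L,1+\log_4m\}$. Welfare maximization has a deterministic $O(\sqrt{L'})$-approximation whose running time is $(nm)^{O(L')}$ times a polynomial in the input length.
\end{thm}

We split the levels into about $\sqrt L$ blocks of about $\sqrt L$ levels. Solving one block loses a factor of order $\sqrt L$, and so does letting each item earn in only one block. When the blocks are processed greedily, these two losses add.

We first restate the constraint. Let $I=\{a,\dots,b\}$ be an interval of levels. An \emph{$I$-word} is a sequence $w=(i_a,\dots,i_b)$ of bidders, and its value for item $j$ is $\val_j(w)=\sum_{\ell\in I}\lambda_\ell V_{i_\ell j}$. An \emph{$I$-plan} is a multiset of $I$-words in which every prefix $(i_a,\dots,i_\ell)$ that occurs does so at least $K_\ell$ times. Sizes and unions of plans count multiplicities.

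In a nested scheme, list for each item the winners of its bundles at the levels in $I$. These $m$ words form an $I$-plan. Conversely, suppose each item $j$ has a word $w_j$ and these words form a $\{1,\dots,L\}$-plan. Grouping items by prefixes gives a nested scheme of welfare at least $\sum_j\val_j(w_j)$.

\begin{lemma}\label{cut}
Sort an $I$-plan lexicographically and take a nonempty consecutive segment. Adding $K_a$ copies of its first word and $K_a$ copies of its last word gives an $I$-plan, where $a=\min I$.
\end{lemma}

\begin{proof}
The words with a given prefix are consecutive. If the segment contains some but not all of them, its first or last word has that prefix.
\end{proof}

The next lemma adapts the recursive greedy method of \cite{charikar,cz,cp} to lower bounds on multiplicities. A set function is evaluated on a multiset by ignoring repetitions, and we write $F(O\mid A)=F(O\cup A)-F(A)$.

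\begin{lemma}\label{greedy}
Let $s\ge2$, $|I|\le s$ and $K_{\min I}\le p\le m$. Let $F$ be a monotone submodular function on sets of $I$-words with $F(\emptyset)=0$. With $(nm)^{O(s^2)}$ operations and evaluations of $F$, one can find an $I$-plan $A$ with $p\le|A|\le3p$ such that $F(A)\ge F(O)/(s+1)$ for every $I$-plan $O$ of size $p$.
\end{lemma}

\begin{proof}
Let $u$ be a prefix with $h$ letters missing. A \emph{$u$-plan} is a multiset of words extending $u$ that meets the requirements for all prefixes longer than $u$. Let $K$ be the requirement of the first missing level, or $1$ if $h=0$. For $p\ge K$ we define a procedure $G(u,p,F)$. It returns a $u$-plan $A$ such that
\[
p\le|A|\le(1+1/s)^hp\quad\text{and}\quad F(A)\ge F(O)/(h+1)
\]
for every $u$-plan $O$ of size $p$. The lemma is the case of the empty prefix.

If $h=0$, return $p$ copies of $u$. For $h\ge1$, a \emph{step with budget $q\ge K$} calls $G(ui,q,F(\cdot\mid A))$ for every bidder $i$, where $A$ is the current multiset, and adds the result with the largest gain to $A$. Call an integer $q\ge K$ \emph{large} if $q>p/s$ and \emph{small} otherwise.

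Try every list of large budgets with sum at most $p$, and let $p'$ be $p$ minus that sum. Discard the list if $p'>0$ and no small budget exists. The list $(p)$ is never discarded. For each remaining list, start from $A=\emptyset$ and do the following.
\begin{enumerate}
\item Make one step for each budget in the list.
\item Make steps with small budgets until these budgets sum to at least $p'$. Each time, use the budget with the largest ratio of gain to budget.
\end{enumerate}
Return the best outcome over all lists.

Each step adds a $ui$-plan of size at least $K$, so the outcome is a $u$-plan. Its budgets sum to between $p$ and $(1+1/s)p$, which gives the size bounds by induction.

To bound the value, split $O$ by the letter following $u$ into nonempty parts $O_1,O_2,\dots$, each of size at least $K$. Consider the list of those sizes that are large. The small sizes sum to $p'$, so the list is not discarded. Let $A$ be its final outcome.

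By induction and submodularity, the step for a large part $O_r$ gains at least $F(O_r\mid A)/h$. Every small step has a ratio of gain to budget at least
\[
\max_{r\text{ small}}\frac{F(O_r\mid A)}{h|O_r|}\ge\frac1{hp'}\sum_{r\text{ small}}F(O_r\mid A).
\]
Adding all gains,
\[
F(A)\ge\frac1h\sum_rF(O_r\mid A)\ge\frac{F(O)-F(A)}h,
\]
so $F(A)\ge F(O)/(h+1)$.

A list has fewer than $s$ entries and budgets never exceed $p$. Each call therefore makes $(nm)^{O(s)}$ recursive calls, and the recursion has depth at most $s$.
\end{proof}

Plans for different blocks can be combined without adding up their sizes.

\begin{lemma}\label{glue}
Suppose $K_\ell\ge4K_{\ell+1}$ for all $\ell<L$, and let $M\ge4K_1$ be an integer. Let $I_1,\dots,I_t$ be consecutive intervals partitioning $\{1,\dots,L\}$, and let $A_r$ be a nonempty $I_r$-plan of size at most $M/2$. In time polynomial in $M$ and the input, one can build a $\{1,\dots,L\}$-plan of size $M$ such that every word of every $A_r$ is the $I_r$-part of one of its words.
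\end{lemma}

\begin{proof}
Start with $M$ copies of the empty word and append one block at a time. When we reach $I_r$, put $K=K_{\min I_r}$. Each distinct current word $w$ has multiplicity $\nu_w\ge4K$, so $\sum_w(\nu_w-2K)\ge M/2$.

We can therefore cut the sorted plan $A_r$ into consecutive segments, one for each $w$, of length at most $\nu_w-2K$. Replace an empty segment by any single word of $A_r$. Turn each segment into an $I_r$-plan by Lemma \ref{cut}, and repeat one of its words until its size is exactly $\nu_w$. Append these words to the $\nu_w$ copies of $w$. Old prefixes keep their multiplicities, and every new prefix meets its requirement.
\end{proof}

\begin{proof}[Proof of Theorem \ref{alg}]
Fix an optimal nested scheme.

\emph{Step 1: separate the levels.}
At levels with $K_\ell>m/400$ we use a single bundle. Any feasible partition there has fewer than $400$ bundles, so we keep at least $1/400$ of its welfare. If no other level exists we are done, so assume $m\ge400$.

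Round the remaining requirements up to powers of $4$. Merge levels with the same rounded requirement and add their weights. A partition for a merged level will be used at all of its original levels. After renaming, we have $L\le L'$, $K_1\le m/100$ and $K_\ell\ge4K_{\ell+1}$.

For a merged level $\ell$, let $P^*_\ell$ be the finest of the corresponding partitions in the optimal scheme. These partitions are nested, and the bundles of $P^*_\ell$ have at least $K_\ell/4$ items. The quantity $OPT=\sum_\ell\lambda_\ell W(P_\ell^*)$ is at least the contribution of the remaining levels to the original optimum.

\emph{Step 2: solve the blocks.}
Put $s=\max\{2,\lceil\sqrt L\rceil\}$ and split the levels into $t\le s$ intervals $I_1,\dots,I_t$ of length at most $s$. Let $OPT_r$ be the contribution of $I_r$ to $OPT$. For each item, take four copies of the word of its winners in $(P^*_\ell)_{\ell\in I_r}$. This gives an $I_r$-plan $O_r$ of size $4m$. Cut it into segments of length at most $\lceil m/40\rceil$ and apply Lemma \ref{cut}. The words of $O_r$ are then covered by at most $160$ plans, each of size at most $\lceil m/40\rceil+m/50\le m/20$.

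The algorithm keeps a number $c_j$ for each item, initially $0$. For $r=1,\dots,t$ it forms the monotone submodular function
\[
F_r(A)=\sum_j\max_{w\in A}\,(\val_j(w)-c_j)^+,\qquad F_r(\emptyset)=0 .
\]
It applies Lemma \ref{greedy} for all $p$ with $K_{\min I_r}\le p\le m/20$ and keeps the best plan $A_r$. It then raises each $c_j$ to $\max_{w\in A_r}\val_j(w)$ if that is larger.

Let $T$ be the final value of $\sum_jc_j$, so that $T=\sum_rF_r(A_r)$. Subadditivity of $F_r$ and Lemma \ref{greedy} give
\[
160(s+1)F_r(A_r)\ge F_r(O_r)\ge OPT_r-T .
\]
Summing over $r$ yields $OPT\le(161s+160)T$.

\emph{Step 3: assign the items.}
Let $M=\lfloor m/2\rfloor$. Then $M\ge4K_1$ and $|A_r|\le3m/20\le M/2$, so Lemma \ref{glue} applies. Give the $M$ words of the resulting plan to the $M$ items with the smallest $c_j$. Give every other item $j$ a further copy of its best word in that plan, which has value at least $c_j$. Repeating words preserves the plan property, so we obtain a nested scheme of welfare at least $T/2$.

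The overall ratio is at most $\max\{400,\,322s+320\}=O(\sqrt{L'})$. The time bound follows from $s^2=O(L')$.
\end{proof}

\subsection{Special Cases}

\subsubsection{Two Levels}

The bound $\sqrt{L/8}$ exceeds $e/(e-1)\approx1.582$ only for $L\ge21$. A closer look at the same construction passes that value as soon as there is a second level.

\begin{thm}\label{two}
Fix $L\ge2$. Unless $P=NP$, welfare maximization with $L$ levels has no polynomial-time $7/4$-approximation, even on aligned instances with a uniform prior.
\end{thm}

\begin{proof}
It suffices to treat $L=2$, since the last level can be repeated with weight zero. Take $\eps=1/2000$. In the satisfiable case the optimum is $2$. In the other case, use the forest from Lemma \ref{no}, and let $t\le1$ be the mass of depth $2$.

The roots have mass at most $2-t$, so Lemma \ref{union} gives $\mu(D_1)\le\psi(2-t)+\eps$. Only nodes of level $1$ have children, and their mass is at most $1$. By \eqref{rec} with $d=2$ and concavity, their sets $E_X$ have total measure at most $\psi(t)+\eps$. Lemma \ref{union} then gives $\mu(D_2)\le\psi(\psi(t))+2\eps$.

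By \eqref{depths}, the welfare is at most $f(t)+13\eps$, where $f(t)=\psi(2-t)+\psi(\psi(t))$. This function is concave, with $f(3/4)<1.1236$ and $|f'(3/4)|<0.008$. Its tangent at $3/4$ shows that $f<1.13$ on $[0,1]$. The welfare is therefore below $1.137<8/7=2/(7/4)$.
\end{proof}

\subsubsection{Unboundedly Many Levels}

When $L$ is part of the input, Theorem \ref{alg} gives ratio $O(\sqrt{\log m})$ in quasi-polynomial time. The exponent cannot be lowered.

\begin{thm}\label{many}
Fix $0<\eta<1/2$. Unless every problem in NP has a deterministic quasi-polynomial algorithm, no such algorithm approximates welfare with unrestricted $L$ within $(\log m)^{1/2-\eta}$, even on aligned instances with a uniform prior.
\end{thm}

\begin{proof}
Use the reduction with $L=\lceil(\log N)^{1/\eta}\rceil$ and $\eps=L^{-3}$. It takes quasi-polynomial time, and
\[
\log m=O(L\log L\log N)\le L^{1+\eta+o(1)}.
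\]
By Lemmas \ref{yes} and \ref{no}, the gap is at least $L/(\sqrt{8L}+3)\ge\sqrt L/6$. Since $(1+\eta)(1/2-\eta)<1/2$, this exceeds $(\log m)^{1/2-\eta}$ for large $N$.
\end{proof}

\section{Revenue Maximization}

\subsection{Hardness Result}

\begin{thm}\label{revhard}
Theorems \ref{hard}, \ref{two} and \ref{many} also hold for revenue, under the same assumptions.
\end{thm}

\begin{proof}
Include two copies of each bidder. Then $R(P)=W(P)$ for every partition $P$.
\end{proof}

\subsection{Approximation Approach}

For one level, welfare is turned into revenue by merging bundles with different winners in pairs. The idea is due to Ghosh, Nazerzadeh and Sundararajan \cite{gns}, and it is combined with the removal of one bidder in \cite{dir,cql}. Pairing at each level independently would break nesting. We pair only inside bundles already formed, and only after the welfare has doubled, much as doubling is used in hierarchical clustering \cite{dl,lin}.

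\begin{thm}\label{transfer}
A $\beta$-approximation for the welfare of nested schemes gives an $8\beta$-approximation for their revenue, with the same levels and polynomial additional time.
\end{thm}

\begin{proof}
Let $i^*$ be a bidder with the largest value for the set of all items. Let $W^-$ denote welfare after the values of $i^*$ are set to zero, and take winners among the other bidders. Every partition satisfies $R(P)\le W^-(P)$, with equality for the one-bundle partition $P_0$. Compute a $\beta$-approximate nested scheme $(P_1,\dots,P_L)$ for $W^-$. It suffices to find a nested scheme with $R(Q_\ell)\ge W^-(P_\ell)/8$ for all $\ell$.

Start with $Q_0=P_0$ and $a=0$. We maintain that $P_a$ refines the current partition $Q$, and that $R(Q)\ge W^-(P_a)/4$. At level $\ell$ there are two cases.

\begin{itemize}
\item If $W^-(P_\ell)\le2W^-(P_a)$, put $Q_\ell=Q_{\ell-1}$. Then $R(Q_\ell)\ge W^-(P_\ell)/8$.

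\item Otherwise, consider each $X\in Q_{\ell-1}$. It is a union of bundles of $P_\ell$. Merge those with the same winner, and let $c_1\ge c_2\ge\cdots$ be the values of the resulting sets to their winners. Now merge the first set with the second, the third with the fourth, and so on, leaving an unpaired last set alone. Doing this for all $X$ defines $Q_\ell$.

The revenue inside $X$ is at least $c_2+c_4+\dots\ge(\sum_rc_r-c_1)/2$, and $c_1\le\max_{i\ne i^*}V_i(X)$. Summing over $X$,
\[
R(Q_\ell)\ge\frac{W^-(P_\ell)-W^-(Q_{\ell-1})}2\ge\frac{W^-(P_\ell)-W^-(P_a)}2\ge\frac{W^-(P_\ell)}4 .
\]
Set $a=\ell$.
\end{itemize}

In both cases $Q_\ell$ refines $Q_{\ell-1}$. Its bundles are unions of bundles of $P_\ell$, so it is $K_\ell$-anonymous.
\end{proof}

\begin{cor}
Theorem \ref{alg} also holds for revenue. Unless $P=NP$, the best polynomial-time approximation ratio for a fixed number $L$ of levels is $\Theta(\sqrt L)$ for both welfare and revenue, with absolute implied constants.
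\end{cor}

\section{Future Work}

The constants in our two bounds are far apart. We do not know the leading constant for large $L$, or the exact threshold for two levels.

The exponent in our running time grows with $L$. For unrestricted $L$, blocks of constant length give ratio $O(\log m)$ in polynomial time. Whether $O(\sqrt{\log m})$ is possible in polynomial time remains open.

Finally, the hard instances use a very rich family of bidders. It would be useful to know which structured valuations, beyond the one-dimensional ones considered in \cite{cql}, admit a ratio independent of $L$.

\end{document}
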